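# ON THE NUMBER OF SUPPORTING HYPERPLANES NEEDED TO APPROXIMATE A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex body in $\mathbb R^n$ is examined along rays from an interior point, each ray giving a boundary point and a supporting hyperplane. We compare the number of rays needed for relative accuracy $K\varepsilon$ with the size of the smallest polytopes that approximate the same body with accuracy $\varepsilon$. For fixed $n\ge10$ and any fixed $K\ge1$, every method, deterministic or randomized, loses a power of $1/\varepsilon$ on some body. For the problem of cutting off presented points and $K\ge200$, the best exponent has order $1/K$, with constants depending on $n$. For two-sided approximation and $K\ge200$, it lies between $c^K$ and $C_n/K$, where $c>0$ is absolute.

---

We consider the problem of approximating a convex body $X\subset\mathbb R^n$ by polytopes using only the basic step of Kaplan's method $^{(1)}$. A known interior point $x^*$ is taken as the origin, and $U\subset X\subset RU$, where $U$ is the unit ball. A *shot* along a ray from $x^*$ returns the point where the ray leaves $X$ and some hyperplane supporting $X$ there.

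Kaplan valued his method for its two-sided estimates and for the natural linear approximation that it builds. We ask whether the rays can be chosen so that, for every body, the approximation costs about as little as the best one.

Let $F(\varepsilon)$ be the least number of facets of a polytope $Q$ with $X\subset Q\subset(1+\varepsilon)X$. Let $V(\varepsilon)$ be the least number of vertices of a polytope $Q$ with $Q\subset X\subset(1+\varepsilon)Q$. We give the method a handicap $K\ge1$, put $\Delta=K\varepsilon\le1$, and pose two problems. In both, only shots are counted.

*Problem I (cutting).* Start from a polyhedron $\Omega_0\supset X$. At step $k$ a point $y^k\in\Omega_k\setminus(1+\Delta)X$ is presented, and a shot is fired through it. The method may fire further shots. It must then form $\Omega_{k+1}$ by adding inequalities that are valid on $X$ and exclude $y^k$. The points are arbitrary: they may be solutions of linear or mixed-integer programs with changing objectives. A method that knew $X$ would need at most $F(\varepsilon)$ steps.

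*Problem II (two-sided approximation).* Find polytopes $P\subset X\subset\Omega\subset(1+\Delta)P$. They give two-sided estimates for the maximum of every linear function. Necessarily $P$ has at least $V(\Delta)$ vertices and $\Omega$ has at least $F(\Delta)$ facets.

The *loss* of a method is its number of shots divided by $F(\varepsilon)$ in Problem I, and by $F(\varepsilon)+V(\varepsilon)$ in Problem II. The main result, Theorem 2, shows that for $n\ge10$ no constant handicap gives a loss polylogarithmic in $1/\varepsilon$, in either problem. Theorem 1 gives a method whose exponent matches this lower bound in Problem I, up to a factor depending on $n$. Below, $C_n$ denotes constants depending only on $n$.

We begin with the method. Let $K\ge200$ and put

$$d=n+1,\quad \delta=\frac{\Delta}{200}\ge\varepsilon,\quad \Lambda=d\ln\frac{6R^2}{\delta},\quad \tau=\frac{2\Lambda\varepsilon}{\delta},\quad \kappa=\frac{e^{-\tau-3}}{d},\quad \zeta=\frac{\kappa}{36d}.$$

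Let $(Y,Z)$ be either $(X^\circ,X)$ or $(X,X^\circ)$, where $X^\circ$ is the polar body. For $a\in Y$ and $z\in Z$ write

$$s(a,z)=1+\delta-\langle a,z\rangle\ge\delta .$$

The following procedure receives $y\in Z$ and $a\in Y$ with $s(a,y)\le2\delta$, and outputs a finite set $S\subset Y$. It updates $a$ and affinely independent points $z_1,\dots,z_d\in Z$, which are initially $0,e_1/R,\dots,e_n/R$. With $z_0=y$, put

$$r_i(b)=\frac{s(b,z_i)}{s(a,z_i)},\qquad \sigma(b)=\Lambda r_0(b)+\sum_{i=1}^d r_i(b).$$

Write $\hat z=(1,z)$ and define $\beta_i(z)$ by $\hat z/s(a,z)=\sum_{i=1}^d\beta_i(z)\,\hat z_i/s(a,z_i)$. Since $s(b,z)$ is linear in $\hat z$,

$$\frac{s(b,z)}{s(a,z)}=\sum_{i=1}^d\beta_i(z)\,r_i(b),\qquad \sum_{i=1}^d\beta_i(z)=1. \tag{1}$$

*Step 1.* For each $j$ and each sign, maximize the affine function $(\pm\beta_j(z)-2)\,s(a,z)$ over $Z$ with error at most $\delta$. If a positive value is found at a point $z$, replace $z_j$ by $z$ and repeat this step. Otherwise all $|\beta_j|\le3$ on $Z$.

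*Step 2.* Put $S=\varnothing$. For each $\bar r\in(\zeta\mathbb Z\cap[0,4\Lambda])^d$, minimize over $b\in Y$, with error at most 1, the function

$$\max\Big\{\max_{1\le i\le d}|r_i(b)-\bar r_i|/\zeta,\ \ \sigma(b)-\sigma(a)-\tau+1\Big\}.$$

Include the point found in $S$ if its value is at most 2.

*Step 3.* For each $b\in S$, minimize $s(b,z)-\kappa s(a,z)$ over $Z$ with error at most $\kappa\delta/2$. If a negative value is found at a point $z$, choose $j$ with $\beta_j(z)\ge1/d$, replace $a$ by $b$ and $z_j$ by $z$, and return to Step 1. Otherwise output $S$. In that case

$$s(b,z)\ge\tfrac12\kappa\,s(a,z)\qquad(b\in S,\ z\in Z). \tag{2}$$

Two comments concern the execution of these steps.

1) We use the following result of $^{(4)}$, §§4.3–4.4. Given a membership test for $X$, an explicitly given convex function with Lipschitz constant $L\ge1$ can be minimized over $X$, or over $X^\circ$, with error $\xi<1$ in a number of tests polynomial in $n$ and $\ln(2RL/\xi)$. A slight contraction toward the origin makes the answer feasible. One shot performs a membership test.

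2) The procedure therefore does not depend on how $X$ is described, and no concave defining functions are needed.

**Lemma 1.** *The procedure fires at most $C_n\Lambda^{C_n}e^{d\tau}$ shots, and $s(a,y)\le6\delta$ throughout.*

*Proof.* Put

$$G_0=\ln|\det(\hat z_1,\dots,\hat z_d)|-\sum_{i=1}^d\ln s(a,z_i),\qquad G=G_0-\Lambda\ln s(a,y).$$

Initially $G_0\ge-d\ln(3R)$, and always $G_0\le d\ln(2R/\delta)$. So $G_0$ never exceeds its initial value by more than $\Lambda$.

A replacement in Step 1 increases $G$ by $\ln|\beta_j(z)|>\ln2$. A replacement in Step 3 increases it by

$$\ln\beta_j(z)-\ln\frac{s(b,z)}{s(a,z)}-\sum_{i\ge1,\ i\ne j}\ln r_i(b)-\Lambda\ln r_0(b)\ \ge\ -\ln(d\kappa)+\sigma(a)-1-\sigma(b)\ \ge\ 1.$$

Here we used $-\ln r\ge1-r$ and $\sigma(b)\le\sigma(a)+\tau+1$.

Since $G$ increases, $s(a,y)\le2e\delta<6\delta$. Since $s(a,y)\ge\delta$, the total increase of $G$ is at most $\Lambda(1+\ln2)$, so there are fewer than $3\Lambda$ replacements. The determinant stays above $e^{-2\Lambda}$ in absolute value. Hence all Lipschitz constants and inverse errors in Steps 1–3 are at most $e^{C_n\Lambda}$. Finally, Step 2 examines at most $C_n\Lambda^de^{d\tau}$ vectors $\bar r$. ∎

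**Lemma 2.** *For every polytope $Q$ with $Q\subset Y\subset(1+\varepsilon)Q$ there are a vertex $q$ of $Q$ and a point $b\in S$ such that*

$$s(q,y)\le24\delta,\qquad s(b,z)\le2s(q,z)\quad\text{for all }z\in Z .$$

*Proof.* Consider the final state of the procedure. The point $a'=a/(1+\varepsilon)$ lies in $Q$, and

$$s(a',z)\le s(a,z)+\varepsilon\le(1+\varepsilon/\delta)\,s(a,z).$$

The function $\sigma$ is affine and $\sigma(a)=\Lambda+d\le2\Lambda$. So some vertex $q$ satisfies $\sigma(q)\le\sigma(a)+\tau\le4\Lambda$. Then $r_0(q)\le4$, which gives the first inequality.

Also $0<r_i(q)\le4\Lambda$ for $i\ge1$. Step 2 has therefore found a point $b\in S$ with $|r_i(b)-r_i(q)|\le3\zeta$ for all $i\ge1$. By (1) and (2),

$$|s(b,z)-s(q,z)|\le9d\zeta\,s(a,z)=\tfrac14\kappa\,s(a,z)\le\tfrac12s(b,z). \qquad ∎$$

**Theorem 1.** *For every $n$ and $200\le K\le1/\varepsilon$, Problems I and II can be solved deterministically with loss at most*

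$$C_n\big(\ln(R/\varepsilon)\big)^{C_n}\,(R/\varepsilon)^{800(n+1)^2/K}.$$

*Proof.* By Lemma 1, this quantity bounds the cost of one call of the procedure. It remains to count the calls.

Call an input $y$ *new* if $s(b,y)>48\delta$ for every $b$ output earlier with the same pair $(Y,Z)$. Fix a polytope $Q$ as in Lemma 2 with the fewest vertices. It has $F(\varepsilon)$ vertices if $Y=X^\circ$, and $V(\varepsilon)$ if $Y=X$. Suppose Lemma 2 assigns the same vertex $q$ to a call with output point $b$ and to a later call with input $y'$. Then $s(b,y')\le2s(q,y')\le48\delta$, so $y'$ is not new. Thus the number of calls with new inputs is at most the number of vertices of $Q$.

In Problem I, the shot through $y^k$ gives a boundary point $x^k$ and a vector $a\in X^\circ$ with $\langle a,x^k\rangle=1$. Run the procedure with $Y=X^\circ$ and $y=x^k$, and add the inequalities $\langle b,x\rangle\le1$ for $b\in S$. Any $b$ with $\langle b,y^k\rangle\le1$ satisfies

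$$\langle b,x^k\rangle\le1/(1+\Delta)\le1-100\delta .$$

So the input is new. Moreover the point $b$ of Lemma 2, for which $s(b,x^k)\le48\delta$, cuts off $y^k$.

In Problem II, begin with $\Omega=\mathbb R^n$ and $P=\{0\}$. While $\Omega\not\subset(1+\Delta)P$, choose $y\in\Omega$ and $f\in P^\circ$ with $\langle f,y\rangle>1+\Delta$. A shot gives $t>0$ with $y/t\in\partial X$. Approximate maximization of $f$ gives $t'>0$ and $x\in X$ with $f/t'\in X^\circ$ and $\langle f/t',x\rangle=1-\delta$.

Since $\langle f/t',y/t\rangle\le1$, one of $t,t'$ exceeds $\sqrt{1+\Delta}\ge1/(1-50\delta)$. If $t$ does, then $y/t$ is a new input for $Y=X^\circ$, and we add the output to the inequalities of $\Omega$. Otherwise $f/t'$ is a new input for $Y=X$ with $a=x$, and we replace $P$ by the convex hull of $P$ and the output. The process ends after at most $F(\varepsilon)+V(\varepsilon)$ calls. ∎

We now show that a power of $1/\varepsilon$ cannot be avoided. The bodies to be constructed encode subsets of a planar grid. A shot reveals only whether a few points belong to these subsets and whether a few lines miss them, and both events are rare. Yet the rare points and lines suffice to write down small approximating polytopes.

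Let $n\ge10$ and $T=\lceil13K\rceil$. Let $m\ge T^{200}$ be an integer, sufficiently large in terms of $n$. Put

$$H=4m^7,\qquad M=m^{250},\qquad \lambda=M^3,\qquad \theta=\varepsilon/3 .$$

Define scales $\eta_1,\dots,\eta_T$ by $\eta_1=1/\lambda$ and

$$\eta_{t+1}=\eta_t/\lambda\ \text{ in Problem I},\qquad \eta_{t+1}=\eta_t^{\,7}\ \text{ in Problem II}.$$

In both cases $\eta_{t+1}\le\eta_t/\lambda$. We assume that $\varepsilon\le\eta_T/\lambda$.

Let $\Gamma=\{1,\dots,m\}\times\{1,\dots,m^3\}$. By *lines* we mean the lines $v=ku+b$ with $k\in\{1,\dots,m\}$ that meet $\Gamma$. Each point of $\Gamma$ lies on exactly $m$ lines. At most $m^4$ lines contain $m$ points of $\Gamma$, and at most $2m^3$ contain fewer.

For $p=(u,v)\in\Gamma$ put $\hat p=(1,u,v,u^2,uv,v^2)\in\mathbb R^6$. For a line $\ell$, let $\phi_\ell$ be the linear functional on $\mathbb R^6$ with $\phi_\ell(\hat p)=(v-ku-b)^2$. Put $\phi_p=\sum_{\ell\ni p}\phi_\ell$. Then $\phi_p(\hat p)=0$, and $2\le\phi_p(\hat p')\le H$ for $p'\ne p$.

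Let $\mathcal C_1$ be the cone of vectors $w=(w_0,\dots,w_5)$ on which the following *defining functionals* are nonnegative:

$$Hw_0\pm w_i\ \ (1\le i\le5),\qquad \phi_\ell,\qquad 4H(\phi_\ell+\phi_{\ell'})-(1+r)\phi_p+r^2w_0. \tag{3}$$

In the last family, $p\in\Gamma$, the lines $\ell\ne\ell'$ pass through $p$, and $r\in\{0,\eta_1^2,\dots,\eta_T^2\}$. These functionals imitate strict convexity at $\hat p$ on the scales $\eta_t$.

At a point $\hat p'$, every defining functional has a value in $[1,9H^2]$, with two exceptions. A functional $\phi_\ell$ with $p'\in\ell$ equals 0, and a functional of the last family with $p=p'$ equals $r^2$. So $\mathcal C_1$ contains all the $\hat p$ and is six-dimensional. It has at most $m^8$ defining functionals, and hence at most $m^{40}$ extreme rays.

On $\mathcal C_1$ define

$$\mu_0(w)=\max\Big\{\sum_p\alpha_p:\ \alpha_p\ge0,\ \ w-\sum_p\alpha_p\hat p\in\mathcal C_1\Big\}.$$

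The cone $\{(w,t):w\in\mathcal C_1,\ 0\le t\le\mu_0(w)\}\subset\mathbb R^7$ has at most $m^{40}+m^4$ generators. Hence $\mu_0$ is the minimum of at most $(m^{40}+m^4)^6\le M$ linear functionals. Clearly $\mu_0(\hat p)=1$. If a linear functional is nonnegative on $\mathcal C_1$ and at least 1 at every $\hat p$, then it is at least $\mu_0$ on $\mathcal C_1$.

For $j\in\mathbb Z/M\mathbb Z$ and $w'\in\mathbb R^3$ put

$$\hat\jmath=\Big(1,\cos\tfrac{2\pi j}M,\sin\tfrac{2\pi j}M\Big),\qquad \chi_j(w')=M^2\Big(w'_0-w'_1\cos\tfrac{2\pi j}M-w'_2\sin\tfrac{2\pi j}M\Big).$$

Let $\mathcal C_2$ be the cone on which all $\chi_j\ge0$, and let $o=(1,0,0)$. We have $\chi_j(\hat\jmath)=0$, $\chi_j(o)=M^2$, and $8\le\chi_i(\hat\jmath)\le2M^2$ for $i\ne j$. At any point, the two smallest of the values $\chi_j$ are attained at neighbouring indices.

For $\omega=(w,w',w'')$ in $\mathcal C=\mathcal C_1\times\mathcal C_2\times\mathbb R_+^{n-10}$, put $|\omega|=w_0+w_0'+\sum_i w''_i$. The polytope

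$$W=\{\omega\in\mathcal C:\ |\omega|\le1\}\subset\mathbb R^{n-1}$$

has at most $2M$ vertices and at most $2M$ facets.

Now let $A=(A_j)$ be a collection of $M$ nonempty subsets of $\Gamma$. Let $B_j$ be the set of lines that miss $A_j$. Let $E_j$ be the set of points outside $A_j$ that lie on no line of $B_j$. Define $\mu(\omega)$ on $\mathcal C$ as the minimum, over all $j$, of the *terms*

$$\mu_0(w),\qquad \tfrac12(\chi_j+\chi_{j+1})(w'),\qquad \phi_p(w)+\chi_j(w')\ \ (p\notin A_j),\qquad 8H\phi_\ell(w)+\chi_j(w')\ \ (\ell\in B_j). \tag{4}$$

The vectors $(\hat p,\hat\jmath,0)$ with $p\in A_j$ and $(\hat p,o,0)$ with $p\in\Gamma$ will be called *marked*. Each marked vector $e$ has $|e|=2$ and $\mu(e)=1$. Finally, put

$$g(\omega)=\theta\sum_{t=1}^T\min\{1-|\omega|,\ \mu(\omega)/\eta_t\},\qquad X_A=\{(\omega,h):\ \omega\in W,\ -2\le h\le g(\omega)\}.$$

The function $g$ is concave and $0\le g\le\theta T\le1$.

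Let $\omega^*$ be the centre of the ellipsoid of largest volume in $W$, and take $x^*=(\omega^*,-1)$. All dilations below have centre $x^*$. By John's theorem, one affine change of coordinates, independent of $A$, gives $U\subset X_A\subset nU$.

**Remark.** Let $0\le g_1\le g_2\le g_1+\varepsilon$ be concave functions on $W$. Then the body built as above from $g_2$ lies in the $(1+\varepsilon)$-dilate of the body built from $g_1$. Indeed, contraction by the factor $1+\varepsilon$ sends a point $(\omega,h)$ of the former to height $(h-\varepsilon)/(1+\varepsilon)\le g_1(\omega)/(1+\varepsilon)$. By concavity, this is at most the value of $g_1$ at the contracted point.

By a *question* we mean one of the form "is $p\in A_j$?" or "is $\ell\in B_j$?".

**Lemma 3.** *A shot at $X_A$ can be answered by asking $O(\ln m)$ questions.*

*Proof.* Fix $\omega\in W$, and let $j^*,p^*,\ell^*$ minimize $\chi_j,\phi_p,\phi_\ell$ at $\omega$. We claim that among the terms of the last two kinds in (4), only those indexed by $(p^*,j^*)$ and $(\ell^*,j^*)$ can affect the minimum.

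If $j\ne j^*$, then $\chi_j\ge\frac12\min_i(\chi_i+\chi_{i+1})$. If $p\ne p^*$, then $2\phi_p\ge\phi_p+\phi_{p^*}\ge2\mu_0$.

Now let $\ell\in B_{j^*}$ and $\ell\ne\ell^*$. If $\ell$ and $\ell^*$ share no point of $\Gamma$, then $2\phi_\ell\ge\phi_\ell+\phi_{\ell^*}\ge\mu_0$. If they share a point $p$, then $p\notin A_{j^*}$. In that case (3) with $r=0$ gives $8H\phi_\ell\ge\phi_p$, so the term of $\ell$ is at least the term of $p$. This proves the claim.

Thus two questions determine $g(\omega)$, together with an affine majorant of $g$ that is exact at $\omega$. The part of a ray inside $W\times[-2,1]$ splits into at most $2M$ closed segments, on each of which one triple $(j^*,p^*,\ell^*)$ is minimizing. Bisection finds the last segment whose initial point lies in $X_A$. Two further questions give the exit point and a supporting hyperplane there. ∎

**Lemma 4.** *Put $\omega_{pj}=\frac14(\hat p,\hat\jmath,0)$ and $y_{pj}=(\omega_{pj},\theta T/2)$. If $p\in A_j$, then $y_{pj}\in X_A$. If $p\notin A_j$, then $y_{pj}\notin(1+\Delta)X_A$.*

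*Proof.* If $p\in A_j$, then $\mu(\omega_{pj})=1/4$ and $g(\omega_{pj})=\theta T/2$.

If $p\notin A_j$, then the inequality $h\le2\theta(\phi_p+\chi_j)/\eta_T$ holds on $X_A$. Its slack at $x^*$ is at most 2, because $\phi_p+\chi_j\le\lambda$ on $W$ and $\varepsilon\le\eta_T/\lambda$. At $y_{pj}$ it is violated by $\theta T/2>2\Delta$. ∎

For the next two lemmas, put $\psi(x)=\sum_t\min\{1,x/\eta_t\}$, and let $k(x)$ be the number of scales $\eta_t\le x$. Then

$$k(x)\le\psi(x)\le k(x)+2,\qquad g(\omega)=\theta\nu\,\psi(\mu(\omega)/\nu)\quad\text{if }\ \nu=1-|\omega|>0. \tag{5}$$

**Lemma 5.** *For either choice of scales, the body $X_A$ satisfies*

$$F(\varepsilon)\le2M+1+(T+1)\Big(2M+\sum_j(|B_j|+|E_j|)\Big).$$

*Proof.* Omit from (4) every term $\phi_p+\chi_j$ for which $p$ lies on a line $\ell\in B_j$. Call the resulting functions $\bar\mu$ and $\bar g$. Since $\phi_\ell\le\phi_p$ on $\mathcal C_1$ whenever $p\in\ell$, we have $\mu\le\bar\mu\le8H\mu$.

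As $8H<\lambda$, multiplication by $8H$ increases $k$ by at most 1. So (5) gives $g\le\bar g\le g+3\theta=g+\varepsilon$.

The function $\bar\mu$ is a minimum of at most $2M+\sum_j(|B_j|+|E_j|)$ linear functionals. Each of them contributes at most $T+1$ affine pieces to $\bar g$. It remains to apply the Remark. ∎

**Lemma 6.** *With the scales of Problem II, the body $X_A$ satisfies*

$$V(\varepsilon)\le4M+T\Big(m^4+\sum_j|A_j|\Big).$$

*Proof.* We first establish the following assertion.

($*$) *If $\omega\in\mathcal C$, $|\omega|\le T$ and $\mu(\omega)\ge\eta=\eta_t$, then $\omega-\eta^7e\in\mathcal C$ for some marked vector $e$.*

Since $\mu_0(w)\ge\eta$ and $|\Gamma|\le1/\eta$, there is a point $p$ with $w-\eta^2\hat p\in\mathcal C_1$. Let $j$ minimize $\chi_j(w')$. Then $\chi_i(w')\ge\eta$ for all $i\ne j$, so $w'-\eta^7\hat\jmath\in\mathcal C_2$.

If $p\in A_j$, take $e=(\hat p,\hat\jmath,0)$. If $\chi_j(w')\ge\eta/2$, take $e=(\hat p,o,0)$. In the remaining case, (4) gives

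$$\phi_p(w)\ge\eta/2,\qquad \phi_\ell(w)\ge\eta/(16H)\ge\eta^2\quad(\ell\in B_j).$$

We show that in this case all defining functionals are at least $\eta^6$ at $w$, except possibly one $\phi_{\ell^*}$ with $\ell^*\notin B_j$.

A functional that is at least 1 at $\hat p$ is at least $\eta^2$ at $w$. For two different lines through $p$, (3) with $r=0$ gives $\phi_\ell(w)+\phi_{\ell'}(w)\ge\eta/(8H)\ge2\eta^2$. So at most one line through $p$ has $\phi_\ell(w)<\eta^2$, and that line is not in $B_j$.

There remain the functionals $\varphi_r$ of the last family in (3), for this $p$ and any fixed pair $\ell,\ell'$. Put $\rho=\eta^2$, which is an allowed value of $r$. If $r\ge\rho$, then $\varphi_r(w)\ge\eta^2\varphi_r(\hat p)=\eta^2r^2\ge\eta^6$. If $r<\rho$, then $r\le\rho/2$, and

$$\varphi_r(w)=\varphi_\rho(w)+(\rho-r)\phi_p(w)-(\rho^2-r^2)w_0\ \ge\ \eta^3/4-\eta^4T\ \ge\ \eta^6 .$$

Choose $p'\in A_j$, taking it on the exceptional line $\ell^*$ if there is one. At $\hat p'$ all defining functionals are at most $9H^2\le1/\eta$, and $\phi_{\ell^*}$ vanishes. Hence $w-\eta^7\hat p'\in\mathcal C_1$, and $e=(\hat p',\hat\jmath,0)$ proves ($*$).

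Now let $Q\subset X_A$ be the convex hull of $W\times\{-2,0\}$ and the points $(v,g(v))$, where $v=\eta_te/(1+2\eta_t)$, the vector $e$ is marked and $1\le t\le T$. It has at most the stated number of vertices. Let $\underline g\ge0$ be the concave function describing its upper boundary. By the Remark, it suffices to prove $g\le\underline g+3\theta$.

Let $\omega\in W$ and $\nu=1-|\omega|$. If $\nu\le1/T$, then $g(\omega)\le\theta$. If $\nu>1/T$ and $k(\mu(\omega)/\nu)\le1$, then $g(\omega)\le3\theta$ by (5).

Otherwise let $t<T$ be the least index with $\eta_t\le\mu(\omega)/\nu$. By (5), $g(\omega)\le\theta\nu(T-t+3)$. Applying ($*$) to $\omega/\nu$, we find a marked $e$ with $\omega-\nu\eta_{t+1}e\in\mathcal C$. Put

$$v=\frac{\eta_{t+1}e}{1+2\eta_{t+1}},\qquad \beta=\nu(1+2\eta_{t+1}).$$

Then $\omega-\beta v\in\mathcal C$ and $|\omega-\beta v|=1-\beta$. So $\omega$ is a convex combination of $v$, with weight $\beta$, and a point of $W$. Consequently

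$$\underline g(\omega)\ge\beta g(v)=\theta\nu\,\psi(\eta_{t+1})\ge\theta\nu(T-t)\ge g(\omega)-3\theta. \qquad ∎$$

**Lemma 7.** *Put $D=Mm^3\ln m$. There is a family $\mathcal A$ of at least $\frac12m^{D/4}$ collections $A$, each of which has all $A_j$ nonempty and satisfies*

$$\sum_j(|A_j|+|B_j|+|E_j|)\le12D .$$

*Proof.* Include each point in each $A_j$ independently with probability $\alpha$, where $(1-\alpha)^{m-1}=(\ln m)/m$. Then $\alpha\sim(\ln m)/m$, and

$$\mathbb E|A_j|\sim m^3\ln m,\qquad \mathbb E|B_j|\le m^3\ln m+2m^3 .$$

Given that $p\notin A_j$, the $m$ lines through $p$ miss $A_j$ independently, each with probability at least $(\ln m)/m$. Hence $p\in E_j$ with probability at most $1/m$, and $\mathbb E|E_j|\le m^3$.

The sum in the statement thus has mean at most $3D$, and it exceeds $12D$ with probability at most $1/4$. With probability tending to 1, all $A_j$ are nonempty and $\sum_j|A_j|\ge D/2$. So all these conditions hold together with probability at least $1/2$. Each outcome satisfying them has probability at most $\alpha^{D/2}\le m^{-D/4}$. ∎

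**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $n\ge10$ and $K\ge1$. Put $\gamma=c/K$ for Problem I and $\gamma=c^K$ for Problem II, and suppose that $\varepsilon^{-\gamma}\ge C_nK$. Then for every method, deterministic or randomized, there is a polytope $X$ with $U\subset X\subset nU$ on which, with probability greater than $1/2$, the method fails to solve the problem with loss at most $\varepsilon^{-\gamma}$. The supporting hyperplanes returned, and in Problem I the polyhedron $\Omega_0$ and the points presented, are chosen as part of the instance.*

*Proof.* Put $J=T+1$ for Problem I and $J=7^T$ for Problem II. Take $m=\lfloor\varepsilon^{-1/(750J)}\rfloor$. Then $\varepsilon\le\lambda^{-J}\le\eta_T/\lambda$. Since $T\le14K$, we can choose $c$ so that $300\gamma\le1/(750J)$. Then

$$m\ge\varepsilon^{-200\gamma}\ge(C_nK)^{200},$$

so the construction applies.

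Let $A\in\mathcal A$. By Lemmas 5–7, the denominator in the definition of the loss is at most $30TD$. A run with loss at most $\varepsilon^{-\gamma}$ therefore fires at most

$$N=30TD\,m^{1/100}\le30D\,m^{3/200}$$

shots. Fix the random choices of the method, and answer its shots as in Lemma 3, never asking the same question twice. We show that the answers in a successful run determine $A$.

In Problem II, suppose that successful runs on $X_A$ and $X_{A'}$ receive the same answers. They output the same polytopes $P$ and $\Omega$. So each of the two bodies lies in the $(1+\Delta)$-dilate of the other, and Lemma 4 gives $A=A'$.

In Problem I, take

$$\Omega_0=\{(\omega,h):\ \omega\in W,\ -2\le h\le\theta T(1-|\omega|)\},$$

and go through the pairs $(p,j)$ in a fixed order. If $y_{pj}$ has already been cut off, then $p\notin A_j$ by Lemma 4. Otherwise ask whether $p\in A_j$. If the answer is no, present $y_{pj}$, which is permitted by Lemma 4. At the end $A$ is known. This takes at most $N+12D$ additional questions, since every presented point costs a shot.

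In either problem, the number of questions is $O(N\ln m)$, which is at most $Dm^{1/50}$ for large $m$. At most $12D$ answers are affirmative. Pad the sequence of answers with negative ones to length $\lfloor Dm^{1/50}\rfloor$. The number of possible sequences is at most

$$\big(e\,m^{1/50}/12\big)^{12D}\le m^{6D/25}.$$

So the method succeeds on a fraction at most $2m^{-D/100}<1/2$ of the family $\mathcal A$. Averaging over its random choices gives the required body. ∎

Fix $n\ge10$ and $R\ge n$. In Problem I, the two theorems show that for constant $K\ge200$ the best worst-case loss is $\varepsilon^{-\Theta(1/K)}$. They also show that a polylogarithmic loss is attainable exactly when $K$ is at least of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

In Problem II, the same handicap is sufficient for a polylogarithmic loss, and one of order $\ln\ln(1/\varepsilon)$ is necessary. We have not closed this gap, and Theorem 2 says nothing about dimensions below 10.

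The lower bound is not peculiar to shots. A separating hyperplane costs one shot. By comment 1), maximizing a linear function with error $\varepsilon^{O(1)}$ costs polylogarithmically many. For fixed $K$ and small $\varepsilon$, Theorem 2 therefore holds, with exponent $\gamma/2$, for methods that use these operations instead.

We turn to earlier work. The supporting hyperplane method is due to Kaplan $^{(1)}$ and Veinott $^{(2)}$, and is closely related to Kelley's method $^{(3)}$. Those papers prove convergence for a single objective.

Dobkin, Edelsbrunner and Yap $^{(5)}$ showed that, in fixed dimension, a polytope can be reconstructed exactly with a number of probes linear in its numbers of vertices and facets. Theorem 2 shows that this fact is unstable. For a body that is only $\varepsilon$-close to small polytopes, a nearly linear number of shots does not suffice even for accuracy $K\varepsilon$.

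The closest comparisons with the optimum for an individual body are planar. Daskalakis, Diakonikolas and Yannakakis $^{(6)}$ proved that the chord algorithm, which uses linear optimization, has loss of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ with no handicap. Har-Peled, Jones and Rahul $^{(7)}$ classify a finite planar set by separation queries, within a squared logarithm of a lower bound for the given instance. By Theorem 2, a polylogarithmic loss like that of $^{(6)}$ is impossible for $n\ge10$, whatever constant handicap is allowed.

Kamenev's estimates for adaptive polyhedral approximation $^{(8)}$ concern smooth bodies or the worst case over a class. Clarkson's algorithm $^{(9)}$ comes within a logarithmic factor of the optimal size in fixed dimension, but works with explicitly given polytopes. Bhattacharyya, Kannan and Kumar $^{(10)}$ learn polytopes from inexact optimization, and prove a lower bound of a different kind, on the growth of the error with the dimension.

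Several devices used above are known. Step 1 is the barycentric spanner construction of Awerbuch and Kleinberg $^{(11)}$. The grid and its lines are a variant of Elekes's incidence configuration $^{(12)}$. The dependence of $\mu$ on only a few values of a monotone function was suggested by the Lovász extension $^{(13)}$. Describing such a function by its minimal true and maximal false elements is standard in query learning $^{(14)}$.
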